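# A Shorter Convergence Proof for Ant Colony Optimization with a Lower Pheromone Limit

Claude

*Autonomous unpublished manuscript*

Abstract—**In this paper we simplify the convergence proof of Stützle and Dorigo for ant colony optimization with global best update, evaporation, and a positive lower pheromone limit. Their main theorem says that, if the ants can construct an optimal solution at all, the probability of having found one tends to 1. We obtain it from one inequality and a compactness argument, without solving the pheromone recurrence or estimating any choice probability. We also give a short proof of their second theorem: if the lower limit is below the deposit of the optimum found, the trails of that optimum exceed all others once more than $(1-\rho)/\rho$ further iterations have passed, where $\rho$ is the evaporation rate. Neither proof needs an auxiliary proposition, and both cover every permitted common initial value of the trails.**

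Keywords: Ant colony optimization, convergence in value, pheromone limits, compactness, metaheuristics.

## I. Introduction

Ant colony optimization (ACO) builds solutions to a combinatorial problem by random walks on a graph. The walks are biased by weights, called pheromone trails, which are reinforced along good solutions. The basic theoretical question is whether this reinforcement can keep the ants away from the optimum forever.

Gutjahr [3] gave the first convergence guarantee, for his graph-based ant system. Stützle and Dorigo [11] then proved that algorithms with a positive lower pheromone limit find an optimum with probability tending to one. They sum the pheromone recurrence, pass to the limit, estimate a choice probability in a worst-case configuration, and multiply these estimates along a walk. The accounts in [2] and [1] take the same route, and it is the simplest earlier proof we know. Work on time-dependent parameters [4], [6] and on running times [5], [8] addresses finer questions and needs more estimates.

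Here we show that the calculations can be dropped. The pheromone vector never leaves a compact box of positive vectors, and this alone gives the main theorem. For the second theorem of [11], we follow the *difference* of two trails backward in time. This replaces two separate estimates and also covers large initial trails, which the original worst case omits.

Section II fixes the model and Section III contains the proofs. Section IV examines what they use and compares them with earlier work. Section V treats the other algorithms to which [11] applies its main theorem, and Section VI concludes.

## II. The problem and the algorithm

We use the model of [11]. Let $\mathcal C$ be a set of $N_C<\infty$ *components*, and let $\mathcal L$ be the set of *connections* between them. A *state* is a sequence of at most $n$ components. Some states are declared *feasible*, and some form the finite set $\mathcal S$ of *candidate solutions*. A feasible candidate solution is *optimal* if it has minimum cost $f$ among all feasible ones.

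Each connection $e$ carries a trail $\tau_e$. We write $\tau(t)$ for the vector of trails after iteration $t$, and $\hat s_t$ for the best solution stored by then. The parameters satisfy
$$\alpha>0,\qquad 0<\rho<1,\qquad 0<\tau_{min}\le\tau_0 .$$
The deposit function $g:\mathcal S\to(0,\infty)$ satisfies $g(s)\ge g(s')$ whenever $f(s)<f(s')$.

The algorithm $\mathrm{ACO}_{gb,\tau_{min}}$ starts with all trails equal to $\tau_0$ and with a feasible solution $\hat s_0$. Iteration $t\ge1$ has two phases.

**Solution construction.** Each ant draws its first component from a fixed distribution, which may be concentrated on one component. At component $i$, let $J$ be the set of *admissible* connections $(i,j)$, those for which appending $j$ to the ant's sequence gives a feasible state. The ant follows $e\in J$ with probability
$$\frac{\tau_e^{\alpha}}{\sum_{e'\in J}\tau_{e'}^{\alpha}},\qquad \tau=\tau(t-1). \tag{1}$$
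It stops when its sequence belongs to $\mathcal S$, and it is discarded if $J$ becomes empty before that.

**Pheromone update.** The best feasible solution of the iteration replaces the stored one if it is strictly cheaper. Then
$$\tau_e(t)=\max\{\tau_{min},\,(1-\rho)\tau_e(t-1)+\delta_e(t)\}, \tag{2}$$
where $\delta_e(t)=g(\hat s_t)$ if $e\in\hat s_t$, and $\delta_e(t)=0$ otherwise.

A solution is *constructible* by an ant if it is a possible outcome of that ant's walk. This does not depend on the values of the trails, as long as they are positive. Throughout, we assume that **some optimal solution is constructible by some ant**. This assumption is implicit in [11], and without it no ant could ever find an optimum.

## III. Convergence proof

We begin with the main result, Theorem 1 of [11].

*Theorem 1:* Let $P^*(t)$ denote the probability that an optimal solution has been found by the end of iteration $t$. Under the assumptions of Section II, there is a $p>0$ such that
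$$P^*(t)\ge 1-(1-p)^t\quad\text{for all }t\ge1 .$$
Hence $P^*(t)\to1$, and for every $\epsilon>0$ we have $P^*(t)\ge1-\epsilon$ for all large $t$.

*Proof:* Choose $M\ge\tau_0$ with $\rho M\ge\max g$. Since $(1-\rho)M+\max g\le M$, the update (2) keeps the pheromone vector in the compact box $[\tau_{min},M]^{\mathcal L}$.

Fix an ant and an optimal solution constructible by it. The probability that the ant builds this solution is a positive constant times a finite product of quotients (1). It is thus a positive continuous function on the box, and has a minimum $p>0$. So, whatever happened earlier, an iteration misses this solution with probability at most $1-p$, and the first $t$ iterations all miss it with probability at most $(1-p)^t$. ∎

We now turn to what happens afterward. Let $t^*\ge0$ be the first time at which the stored solution is optimal, and put
$$s^*=\hat s_{t^*},\qquad g^*=g(s^*),\qquad \tau_{max}=g^*/\rho .$$
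The solution $s^*$ is never replaced, and all previously stored solutions are strictly more expensive. Every deposit of the run therefore lies in $[0,g^*]$. The next statement is Theorem 2 of [11], with the same hypothesis on $\tau_{min}$ and without the upward rounding of the delay.

*Theorem 2:* Suppose $\tau_{min}<g^*$. If $e\in s^*$, $e'\notin s^*$, and $t>t^*+(1-\rho)/\rho$, then $\tau_e(t)>\tau_{e'}(t)$.

*Proof:* Let $d(t)=\tau_{e'}(t)-\tau_e(t)$. Taking the maximum with $\tau_{min}$ cannot move two numbers further apart, so $|d(t)|\le(1-\rho)|d(t-1)|+g^*$. As $d(0)=0$, induction gives
$$|d(t)|\le g^*/\rho\quad\text{for all }t. \tag{3}$$

Suppose $d(t)\ge0$ for some $t>t^*$. Then $\tau_{e'}(t)\ge\tau_e(t)\ge g^*>\tau_{min}$, so the lower limit affected neither trail in iteration $t$. Thus $d(t)=(1-\rho)d(t-1)-g^*$, and
$$d(t-1)=\frac{d(t)+g^*}{1-\rho}\ \ge\ d(t)+\frac{g^*}{1-\rho}.$$
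In particular $d(t-1)\ge0$, so the step can be repeated back to time $t^*$. This gives $d(t^*)\ge(t-t^*)\,g^*/(1-\rho)$, and (3) forces $t-t^*\le(1-\rho)/\rho$. ∎

The corollary of [11] is equally quick. We spell out two conventions on which its original calculation also rests.

*Corollary 1:* Condition on the run up to $t^*$, and suppose $\tau_{min}<g^*$. Consider an ant that starts at the first component of $s^*$ and can construct $s^*$. Suppose that, at each step of this construction, the required connection is the only admissible one belonging to $s^*$. Then the probability that the ant builds $s^*$ in iteration $t$ converges to a limit of at least
$$\left(\frac{\tau_{max}^{\alpha}}{\tau_{max}^{\alpha}+(N_C-1)\,\tau_{min}^{\alpha}}\right)^{n}.$$

*Proof:* After $t^*$, rule (2) applies to each trail a fixed map that shrinks distances by a factor $1-\rho$ or better. The trail therefore converges to the fixed point of that map, which is $\tau_{max}$ on $s^*$ and $\tau_{min}$ elsewhere. Insert these limits into the at most $n$ quotients (1) along $s^*$, each of which has at most $N_C-1$ competing connections. ∎

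## IV. Discussion

Section III is complete as it stands. We now ask whether more could be removed, and what has changed with respect to [11].

### A. What does the proof need?

Theorem 1 uses the lower limit for one end of the box and evaporation for the other. Neither can simply be omitted.

To see this, take one ant starting at $a$ and two solutions, $\hat s_0=\langle a,b\rangle$ and the unique optimum $\langle a,c\rangle$. Let $g\equiv1$, $\tau_0=1$, and $\alpha=2$. After $t$ failures, the ratio $\tau_{ab}/\tau_{ac}$ equals $t+1$ if $\rho=0$. It is at least $2^t\ge t+1$ if $\rho=1/2$ and $\tau_{min}=0$. In both cases the ant fails forever with probability at least $\prod_{k\ge1}k^2/(k^2+1)>0$.

The theorem does not need a value for $p$, but one is easy to recover. Let $G$ be the largest deposit of a feasible solution. If no trail ever exceeds $r$ times another, each quotient (1) is at least $1/(1+(N_C-1)r^\alpha)$. Hence
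$$p\ge\sigma\,\bigl(1+(N_C-1)r^\alpha\bigr)^{-n},$$
where $\sigma$ is the probability of the required start.

For $\tau_0\le G/\rho$, the box with $M=G/\rho$ is invariant. We may then take $r=G/(\rho\tau_{min})$, which gives the per-move estimate of [11]. For arbitrary $\tau_0$, the induction behind (3) shows that any two trails differ by at most $G/\rho$. We may then take $r=1+G/(\rho\tau_{min})$, which gives a rate independent of $\tau_0$. Like the original estimate, these bounds are exponentially small in $n$ and do not show that ACO is efficient.

### B. Relationship to earlier proofs

The last step of Theorem 1, from a uniform chance of success to a geometric tail, is shared with [11] and is classical in random search [10], [9]. The insight that evaporation bounds the trails comes from [12] and [11]. Obtaining uniform lower bounds from continuity and compactness is a standard device for Markov chains [7], and inductive pheromone invariants appear, for example, in [6]. We claim none of these principles as new. The gain is that they suffice: the solved recurrence, the geometric series, its limit, and the worst-case configuration all disappear. None of the four propositions of [11] is used.

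The shorter argument also settles a point that the original calculation leaves open. Proposition 1 of [11] bounds the trails by $\tau_{max}$ only asymptotically, whereas both theorems there use that bound at finite times. This is justified for $\tau_0\le\tau_{max}$, but the algorithm permits larger values. For the first theorem, enlarging the bound is harmless. For the second, the same repair gives a delay that grows with $\tau_0$. In (3) the common initial value cancels, so the delay stated in [11] is correct for every permitted $\tau_0$.

## V. ACO algorithms and convergence

Stützle and Dorigo extend their main theorem to other ACO algorithms. We check that these extensions of Theorem 1 remain available. We make no corresponding claim for Theorem 2.

### A. Other update rules

The class $\mathrm{ACO}_{\tau_{min}}$ of [11] keeps the lower limit and evaporation but allows any uniformly bounded nonnegative deposits in (2). The proof of Theorem 1 applies unchanged, with this bound in place of $\max g$, because it never asks which connections are reinforced.

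It also applies to $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System [12], with positive trail limits that are fixed or determined by the best solution so far. Such limits take finitely many values, so a single box contains the whole run, including reinitializations.

### B. Other construction rules

If trails change during a walk, or the choice rule is discontinuous, we argue one move at a time. Suppose that the trails always lie in a fixed compact interval of positive numbers. The finitely many quotients (1) then have a common lower bound $q\in(0,1]$.

Suppose also that there are constants $\sigma,\lambda\in(0,1]$ such that, conditionally on the past, a given ant

- starts at the first component of a fixed constructible optimum with probability at least $\sigma$, and
- makes each admissible move with at least $\lambda$ times the probability (1).

The chain rule then gives the conclusion of Theorem 1 with $p=\sigma(\lambda q)^n$.

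This covers Ant Colony System, as described in [11]. Each of its updates replaces a trail by a convex combination of that trail and either $\tau_0$ or a value of $g$. All trails therefore stay between the least and the greatest element of $\{\tau_0\}\cup g(\mathcal S)$. Its ants move greedily with probability $q_0<1$ and otherwise follow (1), so $\lambda=1-q_0$ works.

Multiplying the weights in (1) by fixed positive heuristic factors only multiplies $\lambda$ by the ratio of the smallest factor to the largest. Finally, a local search that preserves feasibility and never increases cost affects neither the box nor the optimality of a constructed optimum.

## VI. Conclusions

When an optimum is constructible, the main theorem of Stützle and Dorigo follows from the fact that the pheromone update preserves a compact box of positive vectors. Their second theorem, under its hypothesis $\tau_{min}<g(s^*)$, follows from the fact that the difference of two trails is bounded, while a lead over a trail of the optimum grows steadily when traced back toward $t^*$. Both arguments hold for every permitted initial value, and neither requires solving a recurrence.
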